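\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\rs}{\rho^\ast}
\newcommand{\SRo}{SR_{\mathrm{or}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof of the Sharpe ratio rate for posterior-guided reinforcement learning in mean-variance portfolio optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Sharpe ratio guarantee of Chen, Yu and Zhao for their posterior-guided actor--critic algorithm. The learned Sharpe ratio equals the oracle Sharpe ratio times the correlation of the two terminal wealths. The loss is therefore controlled by a squared distance, which It\^o's formula gives directly, so the moments of wealth never have to be solved for. One induction bounds the errors of both the filter and the actor. The argument gives the rate in expectation and without the $\log\log n$ factor. The same lemmas also yield the convergence of the Lagrange multiplier and the optimality of the Gaussian policy.

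\medskip
\noindent\textbf{Keywords}: Continuous-time reinforcement learning; Mean--variance portfolio; Sharpe ratio; Hansen--Jagannathan bound; Stochastic approximation
\end{abstract}

\section{Introduction}

The mean--variance criterion of \citet{markowitz} leads in continuous time to a linear--quadratic control problem with an explicit solution \citep{zhouli}. That solution depends on the Sharpe ratio of the risky asset, which price histories reveal only slowly \citep{merton}. It is therefore natural to ask how fast an investor who learns can approach the performance of an oracle who knows this ratio.

Reinforcement learning offers one setting for the question. \citet{wangzhou} solve an entropy-regularized mean--variance problem, and \citet{jiazhou} build actor--critic methods from martingale conditions. \citet{hjz} prove a sublinear regret bound in terms of the Sharpe ratio. More recently, \citet{au} combines entropy regularization with a Bayesian filter, and \citet{ccw} obtain local convergence results under latent volatility.

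\citet{cyz}, henceforth CYZ, let the posterior itself determine the amount of exploration. Their convergence analysis culminates in the last-iterate guarantee (CYZ, Theorem~7)
\begin{equation}\label{eq:cyz}
|SR_n-\SRo|=O_p\left(\frac{L_n}{(n+1)^{\alpha}}+\frac{L_n}{(n+1)^{\gamma_2}}\right),
\qquad L_n=1+\log\log(n+\mathrm e^{\mathrm e}),
\end{equation}
where $\alpha$ and $\gamma_2$ are the decay exponents of the filtering variance and of the actor step size. Their proof, the only one we know of, computes two moments of terminal wealth from Feynman--Kac equations. These reduce to five ODEs, one of Riccati type, which are compared with their zero-variance limit by Gronwall and continuation arguments. The limiting Sharpe ratio is then expanded to second order, and the iterates are localized near the optimum. The filter and the actor need separate rate estimates, each with two cases.

We avoid the moment equations altogether, and make three contributions.
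\begin{itemize}
\item First, we prove \eqref{eq:cyz} by reading the Sharpe ratio as a cosine. Two applications of It\^o's formula replace the five ODEs, their stability analysis and the Taylor expansion. One induction replaces the four rate estimates. Appendix~\ref{app:main} contains the whole proof and assumes no result of CYZ.
\item Second, the proof gives more. The rate holds in expectation, without $L_n$, and under weaker conditions on the step sizes. Its term $(n+1)^{-\alpha}$ cannot be improved.
\item Third, the same lemmas give short proofs of the multiplier convergence and of the optimality of the Gaussian policy. These results are not needed for \eqref{eq:cyz}.
\end{itemize}

The ingredients are classical. The relation between a Sharpe ratio and the correlation with the state-price density is that of \citet{hr} and \citet{hj}; see \citet{pav} for related geometry for estimated one-period portfolios. Our second-moment identity is the completion of squares of linear--quadratic control, as in \citet{zhouli}. The induction is a form of the lemma of \citet{chung}, and higher-moment rates of this type appear in \citet{jknw}. From CYZ we take the model, the algorithm, the explicit filter, the phase-line argument for the policy coefficients and the cancellation \eqref{eq:cancel} in the mean actor direction. We rederive these facts where they are used. The observation that policy errors enter only at second order is also theirs.

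Section~2 sets up the model. Section~3 describes the algorithm and states the main theorem. Section~4 treats the multiplier and the control problem, and Section~5 concludes. The proofs are in the appendices.

\section{Exploratory Formulation}

We work in the continuous-observation model in which CYZ prove their theorems, where the volatility is known. Fix a horizon $T>0$, a true Sharpe ratio $\rs\ne0$, a temperature constant $c>0$, an initial wealth $x_0$ and a multiplier $w>x_0$. Let $W$ and $B$ be independent Brownian motions, and write $\|\cdot\|_\nu$ for the $L^\nu$ norm. Constants $C$ may depend on $\nu$ and on the fixed data of the model and the algorithm, but not on time, on the episode, or on the variables $m_0,\phi,\eps$ of this section.

\subsection{Oracle Benchmark}

We describe a discounted wealth process $X$ by its normalized deviation $Y_t=(X_t-w)/(x_0-w)$. The classical optimal feedback gives
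\[
dY_t^\ast=-\rs Y_t^\ast(\rs dt+dW_t),\qquad
Y_t^\ast=\exp\left\{-\rs W_t-\tfrac32(\rs)^2t\right\}.
\]
With $G:=e^{-(\rs)^2T}$, its moments and its Sharpe ratio are
\begin{equation}\label{eq:oracle}
\E Y_T^\ast=\E(Y_T^\ast)^2=G,\qquad
\SRo=\sqrt{e^{(\rs)^2T}-1}=\frac{\sqrt{\Var Y_T^\ast}}{G}.
\end{equation}

\subsection{Filtering and Exploratory Dynamics}

Starting from the prior $N(m_0,\eps)$, the filter has variance $R_t=\eps/(1+\eps t)$, and its mean satisfies $dm_t=R_t((\rs-m_t)dt+dW_t)$. Since $d((m_t-\rs)/R_t)=dW_t$,
\begin{equation}\label{eq:filter}
m_t-\rs=(1-tR_t)(m_0-\rs)+R_tW_t.
\end{equation}
The agent inserts into the classical feedback a ratio sampled from a law with mean $M_t$ and variance $V_t$. The exploratory wealth then obeys
\begin{equation}\label{eq:wealth}
dY_t=-Y_t\left(\rs M_t\,dt+M_t\,dW_t+\sqrt{V_t}\,dB_t\right),\qquad Y_0=1.
\end{equation}

The policy of CYZ is built from the solution of
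\begin{equation}\label{eq:ode}
p'=\frac{(c-2)p^2-(5c+2)p+2c}{c+2},\qquad h'=-gh,\qquad g:=\frac{2c-(c-2)p}{c+2},
\end{equation}
with $p(0)=0$ and $h(0)=1$. We write $p_t,h_t,g_t$ for the values at $\tau_t=\log(R_t/R_T)$; in their notation, $p_t=R_tP(t)$ and $h_t=1+R_t\overline Q(t)$. Put $a_c=c/(c+2)$ and $b_c=2/(c+2)$. For an actor parameter $\phi$, the sampling law is $N(M_t,V_t)$, where
\begin{equation}\label{eq:policy}
M_t=a_tm_t+b_t\phi,\qquad V_t=a_cR_t,\qquad a_t=a_c+b_cp_t,\qquad b_t=b_ch_t.
\end{equation}
As $X_T-x_0=(w-x_0)(1-Y_T)$, the Sharpe ratio of this policy is
\[
\mathcal S(m_0,\phi;\eps):=\frac{\E X_T-x_0}{\sqrt{\Var X_T}}=\frac{1-\E Y_T}{\sqrt{\Var Y_T}}.
\]
We need only the following facts about the coefficients.

\begin{lemma}\label{lem:coef}
The solution of \eqref{eq:ode} exists on $[0,\infty)$. The numbers $p_t,h_t,a_t,b_t$ lie in $[0,1]$, the function $a_tR_t$ is nonincreasing, and $p_t+(1-h_t)\le C\eps$. Moreover,
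\begin{equation}\label{eq:center}
|M_t-\rs|\le|m_0-\rs|+|\phi-\rs|+\eps\,(C+|W_t|).
\end{equation}
\end{lemma}

\section{Actor-Critic Algorithm and Convergence Analysis}

\subsection{Actor-Critic Recursion}

The initial values of the algorithm are deterministic, and $\F_n$ denotes the information available before episode $n\ge0$. That episode is driven by a Brownian motion $W^{(n)}$ in a filtration containing $\F_n$. It uses the policy \eqref{eq:policy} with parameter $\phi_n$ and prior $N(m_0^{(n)},\eps_n)$, where
\[
m_0^{(n+1)}=m_T^{(n)},\qquad \eps_n=\overline R\,(n+1)^{-\alpha}.
\]
The constant $\overline R>0$ is the $R_0$ of CYZ. Within an episode we omit the superscript.

The sampled ratio is $\rho_t=M_t+\sqrt{V_t}\,\xi_t$, where $\xi$ is progressively measurable and each $\xi_t$ is standard normal and independent of $(\F_n,W_t)$. This is implied by the conditional Gaussian sampling law that CYZ postulate. It requires no independence between different times, which is problematic in continuous time \citep{joz}, and it also holds when $\xi$ is redrawn on a grid.

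The critic is $(x-w)^2e^{\ell(t,m)}$ with $R_t\ell_m=p_tm+(h_t-1)\theta_n$. Its parameter $\theta_n$ is $\F_n$-measurable and is projected onto a fixed compact interval. Nothing else about the critic update will be used. The centered actor direction of CYZ is
\begin{equation}\label{eq:direction}
\begin{aligned}
\widehat F_{n+1}&=\int_0^T\frac{b_t(\rho_t-M_t)}{V_t}\,d\mathcal C_t+\int_0^Tc\,b_t(M_t-m_t)\,dt,\\
d\mathcal C_t&=\Big[(\rho_t-M_t)\big(\rho_t+M_t-2m_t-2R_t\ell_m(t,m_t)\big)-V_t\Big]dt-\frac{2(\rho_t-M_t)}{R_t}\,dm_t.
\end{aligned}
\end{equation}
With $\Pi$ denoting projection, the update is
\[
\phi_{n+1}=\Pi_{[-c_{n+1},c_{n+1}]}\left[\phi_n-\alpha_\phi(n)\widehat F_{n+1}\right],\qquad
c_n=1\vee\left[\log\log(n+\mathrm e^{\mathrm e})\right]^{1/4}.
\]
The performance at episode $n$ is $SR_n:=\mathcal S(m_0^{(n)},\phi_n;\eps_n)$.

\subsection{Convergence Analysis and Sharpe Ratio}

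Set $\kappa:=4T/(c+2)$.

\begin{assumption}\label{ass}
We have $0<\alpha\le1$, with $\overline RT>1/2$ if $\alpha=1$. The step size is $\alpha_\phi(n)=\alpha_\phi(n+\beta)^{-\gamma_2}$, where $\alpha_\phi,\beta>0$ and $0<\gamma_2\le1$.
\end{assumption}

The filter and the actor are instances of one scalar recursion. The main theorem uses only the case $\nu=2$ of the next two statements. Larger $\nu$ gives almost sure convergence.

\begin{lemma}\label{lem:sa}
Let $\nu\ge2$, $0<\gamma\le1$ and $0<s\le\gamma/2$. Let $k_n$ and $\eta_n$ be deterministic, with $k_n\to k>0$ and $n^\gamma\eta_n\to\eta>0$, and assume $s<k\eta$ if $\gamma=1$. Suppose that $u_n\in L^\nu$ is $\F_n$-measurable and that, for all large $n$,
\begin{gather*}
|u_{n+1}|\le|u_n-\eta_n(k_nu_n+\delta_n+\zeta_n)|,\\
\|\delta_n\|_\nu\le Cn^{-s},\qquad \E[\zeta_n\mid\F_n]=0,\qquad \|\zeta_n\|_\nu\le C(1+\|u_n\|_\nu).
\end{gather*}
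Then $\|u_n\|_\nu=O(n^{-s})$.
\end{lemma}

\begin{proposition}\label{prop:param}
Let Assumption~\ref{ass} hold, and let $0<s\le\min\{\alpha,\gamma_2/2\}$, with $s<\kappa\alpha_\phi$ if $\gamma_2=1$. For every $\nu\ge2$,
\[
\|m_0^{(n)}-\rs\|_\nu=O(n^{-\alpha/2}),\qquad \|\phi_n-\rs\|_\nu=O(n^{-s}).
\]
Hence $\sup_t\|M_t^{(n)}-\rs\|_\nu=O(n^{-\alpha/2}+n^{-s})$, and both $m_0^{(n)}$ and $\phi_n$ tend to $\rs$ almost surely.
\end{proposition}

We turn from parameters to performance. By \eqref{eq:filter}, the policy mean is a deterministic function plus a positive, nonincreasing multiple of $W_t$. This monotonicity gives wealth finite moments of all orders.

\begin{lemma}\label{lem:mom}
Let $\mu,\sigma,f$ be deterministic continuous functions from $[0,T]$ to $[-L,L]$, with $f$ nonnegative, nonincreasing and $C^1$. For every $\nu\ge2$, the $L^\nu$ norm of
\[
\sup_{t\le T}\,\exp\left\{-\int_0^t(\mu_s+f_sW_s)\,dW_s-\int_0^t\sigma_s\,dB_s\right\}
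\]
is bounded by a constant depending only on $\nu$, $L$ and $T$.
\end{lemma}

The next lemma is the central step.

\begin{lemma}\label{lem:sr}
For all $m_0,\phi\in\mathbb R$ and $\eps>0$, we have $\mathcal S(m_0,\phi;\eps)=\SRo\Corr(Y_T,Y_T^\ast)$ and
\[
0\le\SRo-\mathcal S(m_0,\phi;\eps)\le C\left[(m_0-\rs)^2+(\phi-\rs)^2+\eps\right].
\]
\end{lemma}

This bound is global, so we may evaluate it at the iterates and take expectations.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, with $\kappa\alpha_\phi>1/2$ if $\gamma_2=1$. Then $SR_n\le\SRo$ and, for all $n\ge0$,
\[
\E|SR_n-\SRo|\le C\left[\frac1{(n+1)^{\alpha}}+\frac1{(n+1)^{\gamma_2}}\right].
\]
In particular, \eqref{eq:cyz} holds.
\end{theorem}

Theorem~\ref{thm:main} covers every case of CYZ, Theorem~7. That theorem has the same conditions on $\rs$, $w$, $\alpha$ and $\overline R$. It also requires $\gamma_2>1/2$, $\beta=1$ and $\kappa_{c,R_0}\alpha_\phi>\max\{\alpha,1/2\}$, where
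\[
\kappa_{c,R_0}=\kappa\,h\big(\log(1+\overline RT)\big)^2\le\kappa
\]
by Lemma~\ref{lem:coef}. For the same reason, Lemma~\ref{lem:coef} and Proposition~\ref{prop:param} contain their Theorems~4 and~5 on the actor and the policy center.

\begin{remark}
The term $(n+1)^{-\alpha}$ is sharp. Factor $Y_T=\overline Y\mathcal E$, where $\overline Y$ depends only on $W$ and $\mathcal E$ is the stochastic exponential of $-\int\sqrt V\,dB$ at time $T$. Then $\E\mathcal E=1$ and $\E\mathcal E^2=(1+\eps T)^{a_c}$. By independence,
\[
\Cov(Y_T,Y_T^\ast)=\Cov(\overline Y,Y_T^\ast),\qquad \Var Y_T\ge(1+\eps T)^{a_c}\Var\overline Y.
\]
Lemma~\ref{lem:sr} and Cauchy--Schwarz give $SR_n\le(1+\eps_nT)^{-a_c/2}\SRo$. Thus, when $\alpha=\gamma_2=1$ in Theorem~\ref{thm:main}, the expected loss has exact order $1/n$, and its sum over $N$ episodes has exact order $\log N$.
\end{remark}

\section{Lagrange Multiplier and Gaussian Optimal Policy}\label{sec:further}

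This section recovers Theorem~6 and Proposition~2 of CYZ from Lemmas~\ref{lem:sa} and~\ref{lem:mom}.

\subsection{Multiplier Convergence}

Let $z>x_0$ be the target mean, let $w^\ast=(z-Gx_0)/(1-G)$, and fix $\underline w\in(x_0,w^\ast)$. Batch $r$ consists of the episodes $rN_w<n\le(r+1)N_w$. They use the multiplier $w_r$ and end with the sampled wealth
\[
X_T^{(n)}=w_r+(x_0-w_r)\widetilde Y_n,\qquad
\widetilde Y_n=\exp\left\{-\int_0^T\left(\rs\rho_t+\tfrac12\rho_t^2\right)dt-\int_0^T\rho_t\,dW_t\right\}.
\]
Let $\overline X_r$ be the batch average of $X_T^{(n)}$. The next multiplier is the projection of $w_r-\alpha_w(r)(\overline X_r-z)$ onto $[\underline w,\underline w+\sqrt{c_{r+1}}]$. Here $\alpha_w(r)=\alpha_w((r+1)N_w+\beta)^{-\gamma_3}$, with $\alpha_w>0$ and $0<\gamma_3\le1$.

\begin{theorem}\label{thm:w}
Under Assumption~\ref{ass}, $w_r\to w^\ast$ almost surely.
\end{theorem}

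\subsection{Optimality of the Closed-Form Solution}

For a progressively measurable density-valued process $q$ with mean $M_t$ and variance $V_t$, the cost of CYZ is
\[
J^q=\E\left[\Lambda_T(X_T-w)^2\right],\qquad
\Lambda_t=\exp\int_0^tcR_s\KL\big(q_s\Vert N(m_s,R_s)\big)\,ds.
\]
Their candidate value is $v(t,x,m)=(x-w)^2e^{\ell(t,m)}$, where $K(T)=0$ and
\begin{equation}\label{eq:value}
\begin{aligned}
\ell(t,m)&=\frac{\frac12p_tm^2+(h_t-1)\rs m}{R_t}+K(t),\\
\dot K(t)&=\frac{(\rs)^2}{2}\left(1-\frac{c-2}{c+2}h_t^2\right)-\frac{R_t}{2}\left(p_t+c\log\frac{c+2}{c}\right).
\end{aligned}
\end{equation}
The control $q$ is admissible if the state equation has a unique strong solution, the expectations $\E\int_0^T(M_t^2+V_t)dt$, $\E\sup_t(X_t^2+m_t^2)$ and $J^q$ are finite, $\Lambda_T<\infty$ almost surely, and $\Lambda_\tau v(\tau,X_\tau,m_\tau)$ is uniformly integrable over stopping times $\tau\le T$.

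\begin{theorem}\label{thm:opt}
For all $c,T,\eps>0$ and all real $\rs,x_0,w,m_0$, the policy \eqref{eq:policy} with $\phi=\rs$ is admissible and optimal, and its cost is $v(0,x_0,m_0)$.
\end{theorem}

A start at time $t>0$ is the same problem with $(R_t,T-t)$ in place of $(\eps,T)$.

\section{Conclusions}

The learned Sharpe ratio is the oracle value times a cosine, and this is why policy errors affect it only at second order. The observation reduces the guarantee of CYZ to mean-square bounds for two scalar recursions. With harmonic schedules it gives the exact order $1/n$. As in CYZ, the results concern the continuous-time recursion, and time-discretization error is not treated.

\appendix

\section{Convergence Proofs}\label{app:main}

\subsection*{Proof of Lemma~\ref{lem:coef}}

\begin{proof}
The right side of the equation for $p$ is positive at $0$ and equals $-2$ at $1$. Hence $p$ exists globally, increases, and stays in $[0,1)$. Substitution gives $g'=4a_c-g-g^2$ with $g(0)=2a_c$. This right side is positive at $0$ and negative at $2\sqrt{a_c}>g(0)$, so
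\begin{equation}\label{eq:g}
0<g<2\sqrt{a_c}.
\end{equation}
Thus $h=\exp(-\int g)$ lies in $(0,1]$, and so do $a_t$ and $b_t$. Since $\tau_t$ and $R_t$ decrease in $t$, so does $a_tR_t$. The derivatives $p',h'$ are bounded and $\tau_t\le\log(1+\eps T)\le\eps T$, whence $p_t+(1-h_t)\le C\eps$. Finally, \eqref{eq:center} follows from \eqref{eq:filter} and
\[
M_t-\rs=a_t(m_t-\rs)+b_t(\phi-\rs)+b_c(p_t+h_t-1)\rs.\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:sa}}

\begin{proof}
If $u,\zeta\in L^\nu$ and $\E[\zeta\mid u]=0$, then $\|u+\zeta\|_\nu^2\le\|u\|_\nu^2+(\nu-1)\|\zeta\|_\nu^2$. For $\nu=2$ this is orthogonality, and for $\nu>2$ it is an inequality of \citet{rio}.

Suppose that $n$ is large and $\|u_n\|_\nu\le An^{-s}$ with $A\ge1$. Since $\eta_n\le Cn^{-2s}$,
\begin{align*}
\|(1-\eta_nk_n)u_n-\eta_n\zeta_n\|_\nu^2
&\le A^2n^{-2s}(1-2\eta_nk_n+C\eta_n^2)+C\eta_n^2\\
&\le A^2n^{-2s}(1-2\eta_nk_n+C\eta_n^2+C\eta_n/A).
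\end{align*}
Use $\sqrt{1+y}\le1+y/2$ and add $\eta_n\|\delta_n\|_\nu$ to obtain
\[
\|u_{n+1}\|_\nu\le An^{-s}\big[1-\eta_n(k_n-C\eta_n-C/A)\big],
\]
with $C$ independent of $A$ and $n$. Now $n\eta_nk_n$ tends to $\infty$ or to $k\eta>s$. So there are $A_0\ge1$ and $N$ such that the bracket is at most $1-s/n\le(1+1/n)^{-s}$ whenever $A\ge A_0$ and $n\ge N$. The bound $\|u_n\|_\nu\le An^{-s}$ then passes from $n$ to $n+1$. Choose $A\ge A_0$ so that it holds at $N$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:param}}

\begin{proof}
\emph{Step 1: the filter.} By \eqref{eq:filter}, the error $e_n=m_0^{(n)}-\rs$ satisfies
\[
e_{n+1}=e_n-R_T^{(n)}\big(Te_n-W_T^{(n)}\big),\qquad n^\alpha R_T^{(n)}\to\overline R.
\]
Lemma~\ref{lem:sa}, with $k_n=T$, $\delta_n=0$ and exponent $\alpha/2$, gives the first bound. In particular, $\|m_t^{(n)}\|_\nu\le C$.

\emph{Step 2: the actor.} Put $u_n=\phi_n-\rs$ and $U_t=M_t-\rs-R_t\ell_m(t,m_t)$. Substituting $\rho_t-M_t=\sqrt{V_t}\,\xi_t$ and the equation for $m_t$ into \eqref{eq:direction} gives
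\[
\widehat F_{n+1}=\int_0^Tb_t\left[2\xi_t^2U_t+\sqrt{V_t}\,(\xi_t^3-\xi_t)+c(M_t-m_t)\right]dt-2\int_0^Tb_t\xi_t^2\,dW_t.
\]
Here $|U_t|+|M_t-m_t|\le C(1+|m_t|+|u_n|)$, and $\xi_t$ is independent of $(\F_n,m_t)$. Minkowski's inequality and the It\^o isometry (the Burkholder--Davis--Gundy inequality if $\nu>2$) give $\|\widehat F_{n+1}\|_\nu\le C(1+\|u_n\|_\nu)$. By \eqref{eq:policy},
\begin{equation}\label{eq:cancel}
2U_t+c(M_t-m_t)=2h_tu_n+2(1-h_t)(\theta_n-\rs).
\end{equation}
Since $\E\xi_t^2=1$ and $\E\xi_t=\E\xi_t^3=0$, we obtain $\E[\widehat F_{n+1}\mid\F_n]=k_nu_n+\delta_n$, where
\[
k_n=2\int_0^Tb_th_t\,dt,\qquad \delta_n=2(\theta_n-\rs)\int_0^Tb_t(1-h_t)\,dt.
\]
Lemma~\ref{lem:coef} gives $k_n\to\kappa$ and $|\delta_n|\le C\eps_n$. For large $n$ the projection interval contains $\rs$, so projecting does not increase the distance to $\rs$. Lemma~\ref{lem:sa}, with $\zeta_n=\widehat F_{n+1}-\E[\widehat F_{n+1}\mid\F_n]$, gives the second bound.

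The bound on $M_t^{(n)}$ follows from \eqref{eq:center}. For large $\nu$, the series $\sum_n\E(|e_n|^\nu+|u_n|^\nu)$ converges, so $e_n\to0$ and $u_n\to0$ almost surely.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:mom}}

\begin{proof}
By It\^o's formula,
\[
2\int_0^tf_sW_s\,dW_s=f_tW_t^2-\int_0^tf_s'W_s^2\,ds-\int_0^tf_s\,ds\ge-LT.
\]
The exponential is therefore at most $e^{LT/2}e^{Z_t}$, where $Z=-\int\mu\,dW-\int\sigma\,dB$ is a Gaussian martingale with variance at most $2L^2T$. Apply Doob's inequality to the submartingale $e^Z$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:sr}}

\begin{proof}
Write $D=(m_0-\rs)^2+(\phi-\rs)^2+\eps$.

\emph{Step 1: integrability.} Solving \eqref{eq:wealth} and using $-\rs M-M^2/2\le(\rs)^2/2$, we get
\begin{equation}\label{eq:Ybound}
0<Y_t\le e^{(\rs)^2T/2}\exp\left\{-\int_0^tM_s\,dW_s-\int_0^t\sqrt{V_s}\,dB_s\right\}.
\end{equation}
By \eqref{eq:filter}, $M_t=\mu_t+a_tR_tW_t$, with $\mu$ deterministic and $|\mu_t|\le|\rs|+|m_0-\rs|+|\phi|$. Lemmas~\ref{lem:coef} and~\ref{lem:mom} show that $\sup_tY_t$ has all moments, and that $\|Y_t\|_4\le C$ when $D\le1$. The stochastic integrals in Step~2 are thus martingales. Also $\Var Y_T>0$, because $Y_T$ is a nondegenerate lognormal variable given $W$.

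\emph{Step 2: two identities.} By It\^o's formula, $YY^\ast$ has drift $-(\rs)^2YY^\ast$, and $Y^2$ has drift $[(M-\rs)^2+V-(\rs)^2]Y^2$. The first fact gives $\E[Y_TY_T^\ast]=G$. By \eqref{eq:oracle},
\[
\Cov(Y_T,Y_T^\ast)=G(1-\E Y_T),\qquad\text{that is,}\qquad \mathcal S=\SRo\Corr(Y_T,Y_T^\ast).
\]
The second fact then gives
\begin{equation}\label{eq:distance}
\E(Y_T-Y_T^\ast)^2=\E Y_T^2-G=\int_0^Te^{-(\rs)^2(T-t)}\,\E\left[Y_t^2\big((M_t-\rs)^2+V_t\big)\right]dt.
\end{equation}

\emph{Step 3: the angle.} A correlation lies in $[-1,1]$, so $0\le\SRo-\mathcal S\le2\SRo$. This settles the case $D>1$. If $D\le1$, then \eqref{eq:center} gives $\|M_t-\rs\|_4^2+V_t\le CD$, so \eqref{eq:distance} is at most $CD$ by Cauchy--Schwarz. Let $y=Y_T-\E Y_T$ and $y^\ast=Y_T^\ast-\E Y_T^\ast$. By the triangle inequality,
\[
1-\Corr(Y_T,Y_T^\ast)=\frac12\left\|\frac{y}{\|y\|_2}-\frac{y^\ast}{\|y^\ast\|_2}\right\|_2^2
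\le\frac{2\|y-y^\ast\|_2^2}{\|y^\ast\|_2^2}
\le\frac{2\,\E(Y_T-Y_T^\ast)^2}{G(1-G)}\le CD.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Apply Lemma~\ref{lem:sr} at $(m_0^{(n)},\phi_n,\eps_n)$, take expectations, and use Proposition~\ref{prop:param} with $\nu=2$ and $s=\min\{\alpha,\gamma_2/2\}\le1/2$. Markov's inequality then gives \eqref{eq:cyz}.
\end{proof}

\section{Multiplier and Verification Proofs}

\subsection*{Proof of Theorem~\ref{thm:w}}

\begin{proof}
Fix an exponent $s\le\alpha/2$ allowed in Proposition~\ref{prop:param}. Then $\Delta_t=\rho_t-\rs$ satisfies $\sup_t\|\Delta_t\|_\nu=O(n^{-s})$ for every $\nu\ge2$. Let $Y^\ast_{T,n}$ be $Y_T^\ast$ computed from $W^{(n)}$. It follows that
\[
\log(\widetilde Y_n/Y^\ast_{T,n})=-\int_0^T\left(2\rs\Delta_t+\tfrac12\Delta_t^2\right)dt-\int_0^T\Delta_t\,dW_t
\]
is $O(n^{-s})$ in every $L^\nu$.

As in \eqref{eq:Ybound}, $\widetilde Y_n\le C\exp(-\int_0^T\rho_t\,dW_t)$. The stochastic exponential of $-2\nu\int\rho\,dW$ has mean at most one, so Cauchy--Schwarz and Jensen's inequality give
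\[
\big(\E\widetilde Y_n^\nu\big)^2\le C\,\E\exp\left\{2\nu^2\int_0^T\rho_t^2\,dt\right\}\le C\sup_t\E e^{2\nu^2T\rho_t^2}.
\]
We have $|\rho_t|\le|\rs|+c_n+|\Gamma_t|$, where $\Gamma_t=a_t(m_t-\rs)+\sqrt{V_t}\,\xi_t$ is Gaussian and $\sup_t\E\Gamma_t^2\to0$. Hence $\|\widetilde Y_n\|_\nu\le Ce^{Cc_n^2}=n^{o(1)}$ for large $n$. The inequality $|x-y|\le(x+y)|\log(x/y)|$ for $x,y>0$, with Cauchy--Schwarz, now gives $\|\widetilde Y_n-Y^\ast_{T,n}\|_\nu=O(n^{-s/2})$ for every $\nu$.

Let $A_r$ and $A_r^\ast$ be the batch averages of $\widetilde Y_n$ and $Y^\ast_{T,n}$. Since $z=w^\ast+(x_0-w^\ast)G$,
\[
\overline X_r-z=(1-G)(w_r-w^\ast)+\underbrace{(x_0-w_r)(A_r-A_r^\ast)}_{\delta_r}+\underbrace{(x_0-w_r)(A_r^\ast-G)}_{\zeta_r}.
\]
As $|w_r|\le C\sqrt{c_r}$, we have $\|\delta_r\|_\nu=O(r^{-s/3})$. Each $Y^\ast_{T,n}$ in the batch has mean $G$ and is independent of $\F_{rN_w+1}$. So $\zeta_r$ is conditionally centered, and $\|\zeta_r\|_\nu\le C(1+\|w_r-w^\ast\|_\nu)$. The projection interval eventually contains $w^\ast$. Lemma~\ref{lem:sa}, in the filtration $(\F_{rN_w+1})_r$, gives $\|w_r-w^\ast\|_\nu=O(r^{-s'})$ for some $s'>0$ independent of $\nu$. Taking $\nu s'>1$ makes $\sum_r\E|w_r-w^\ast|^\nu$ finite.
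\end{proof}

\subsection*{Proof of Theorem~\ref{thm:opt}}

Step~1 is the usual verification argument, as in CYZ, Theorem~1. Step~2 replaces their fourth-moment Riccati comparison and their change of measure.

\begin{proof}
If $x_0=w$, then $X\equiv w$ and all costs vanish, so assume $x_0\ne w$.

\emph{Step 1: the lower bound.} Put $Z_t=\Lambda_tv(t,X_t,m_t)$ and $y=\rs+R\ell_m=pm+h\rs$. It\^o's formula gives
\begin{align*}
dZ/Z&=\mathcal H\,dt-(2M-R\ell_m)\,dW-2\sqrt V\,dB,\\
\mathcal H&=\ell_t+(\rs-m)R\ell_m+\tfrac12R^2(\ell_{mm}+\ell_m^2)+\big[M^2+V-2My+cR\KL(q\Vert N(m,R))\big].
\end{align*}
For given $(M,V)$, the Gaussian law minimizes the divergence, and then $2R\KL=(M-m)^2+V-R-R\log(V/R)$. The bracket is therefore minimized at $M=a_cm+b_cy$ and $V=a_cR$, which is \eqref{eq:policy} with $\phi=\rs$. Its minimum is
\[
\frac c2m^2-\frac{(cm+2y)^2}{2(c+2)}+\frac{cR}2\log\frac{c+2}c.
\]
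Also $\ell_t=\frac12(p-p')m^2+(h-1-h')\rs m+\dot K$. Thus $\min_q\mathcal H$ is a quadratic polynomial in $m$, whose coefficients of $m^2$ and $m$ are
\[
\frac12\left(p^2-p+c-\frac{(c+2p)^2}{c+2}-p'\right)\qquad\text{and}\qquad-\rs(h'+gh).
\]
Both vanish by \eqref{eq:ode}, and the constant term vanishes by \eqref{eq:value}. For admissible $q$, the process $Z$ is therefore a local submartingale. Uniform integrability gives $v(0,x_0,m_0)\le\E Z_T=J^q$.

\emph{Step 2: admissibility and equality.} Under the Gaussian policy, $\mathcal H=0$. The state equation is linear and has a unique strong solution, and $\Lambda_T<\infty$ by continuity of $m$. The required moments of $m$, $M$ and $X$ follow from \eqref{eq:filter}, \eqref{eq:Ybound} and Lemma~\ref{lem:mom}.

Since $2a_t-p_t=g_t$, the coefficient $2M_t-R_t\ell_m$ equals $g_tR_tW_t$ plus a continuous deterministic function. By \eqref{eq:g}, $g_tR_t$ is positive and
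\[
\frac{d}{dt}(g_tR_t)=-R_t^2(g'+g)(\tau_t)=-R_t^2(4a_c-g_t^2)<0.
\]
Lemma~\ref{lem:mom} now shows that the stochastic exponential $Z/Z_0$ has an integrable supremum. This gives the uniform integrability condition and $J^q=\E Z_T=v(0,x_0,m_0)$.
\end{proof}

\end{document}
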